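\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{corC}{Corollary C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\emph{\roman*)},leftmargin=28pt,itemsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OK}{\mathcal{O}_{\mathrm{KP}}}
\newcommand{\OM}{\mathcal{O}_{\mathrm{MP}}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\m}{\mathfrak{m}}
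\newcommand{\vv}{\mathsf{v}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Lim}{LimSup}

\begin{document}

\title[Approximation of OT Maps without Uniqueness]{Discrete Approximation of Optimal Transport Maps without Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fully discrete methods are known to recover an optimal transport map when it induces the only optimal plan. We determine how far this hypothesis can be removed for the quadratic cost in $\R^d$. If the marginals have dimension larger than $d-2$, we give a necessary and sufficient condition for an optimal map to exist, and a two-scale discrete scheme that converges to the set of optimal maps whenever it is nonempty. In the plane this covers every non-atomic source and every target of compact support. For marginals of dimension $d-2\geq1$ no scheme can do this, with any number of successive limits, even when the optimal map is unique. The obstruction comes from a universality theorem: every Polish space is the set of solutions of a Monge problem in $\R^3$, and the same is true for one-parameter families.
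\end{abstract}

\keywords{Optimal transport, Monge problem, discrete approximation, singular marginals, universality, Borel selection}
\subjclass[2020]{49Q22, 65K99, 03E15, 03D78}

\maketitle
\tableofcontents
\parskip4pt

\section{Introduction}

This paper is concerned with the numerical recovery of maps in Optimal Transport (OT). An OT problem $(X,Y,\mu,\nu,c)$ asks for the cheapest way of moving a probability $\mu$ on $X$ onto a probability $\nu$ on $Y$. Monge moves the mass with a map $T$ and Kantorovich with a plan $\pi$, at the respective prices
\[
\mathrm{C}[T]=\int_X c(x,T(x))\,d\mu(x)
\quad\text{and}\quad
\I[\pi]=\int_{X\times Y}c\,d\pi .
\]
Frungillo \cite{Fr} proved that a fully discrete method recovers the optimal map of a problem on compact spaces, provided that this map induces the only optimal plan. He also showed that the method can fail otherwise. Our aim is to find out whether such failures are due to the method or to the problem. For the quadratic cost in $\R^d$ the answer depends on the dimension of the marginals, and it changes exactly at $d-2$. Before stating this we fix the notation and describe our scheme.

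\subsection*{Background on OT}

Throughout, $X,Y\subset\R^d$ are compact, $d\geq2$, $Y$ is convex, $c$ is continuous and $\mu$ is non-atomic. We write $\mathcal T(\mu,\nu)$ for the Borel maps with $T_\#\mu=\nu$, identified when they agree $\mu$-a.e., and $\mathcal A(\mu,\nu)$ for the weakly compact set of measures on $X\times Y$ with marginals $\mu,\nu$. Let $\OM$ be the set of minimizers of $\mathrm C$ on $\mathcal T(\mu,\nu)$, which may be empty. Let $\OK$ be the set of minimizers of $\I$ on $\mathcal A(\mu,\nu)$, and $\I_*$ the minimum. Because $\mu$ has no atoms the two problems have the same infimum \cite{Am,Pr}. Hence, for $T\in\mathcal T(\mu,\nu)$ and $\pi_T=(\mathrm{Id}\times T)_\#\mu$,
\begin{equation}\label{eq:pratelli}
T\in\OM\iff\pi_T\in\OK .
\end{equation}
Maps from $X$ to $Y$ are compared with $d_p(T,T')=\|T-T'\|_{L^p(\mu)}$, $1\leq p<\infty$. These metrics are uniformly equivalent, since $Y$ is bounded.

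The \emph{dispersion} of $\pi\in\mathcal P(X\times Y)$ is
\begin{equation}\label{eq:dispersion}
\V[\pi]=\inf_{S}\int|y-S(x)|^2\,d\pi(x,y),
\end{equation}
where $S$ ranges over the Borel maps $X\to\R^d$ or, equivalently, over the continuous ones. Among Borel maps the infimum is attained by the barycentric projection of $\pi$. Thus $\V[\pi]=0$ exactly when $\pi$ is induced by a map.

\subsection*{Uniqueness and Dimension Hypotheses}

The hypothesis used in \cite{Fr} is
\begin{itemize}[leftmargin=42pt]
\item[(SU)] The set $\OK$ has one element, and it is induced by a map.
\end{itemize}
For $c(x,y)=|x-y|^2$ it holds when $\mu$ vanishes on Lipschitz hypersurfaces \cite{Br,GM96}. For measures on curves in the plane, or on surfaces in space, there may be no optimal map or a continuum of them. To include such measures we go down one dimension. Call a set \emph{thin} if it is covered by countably many Lipschitz images of $\R^{d-2}$, and consider
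\begin{itemize}[leftmargin=42pt]
\item[(TH)] Both $\mu$ and the non-atomic part of $\nu$ vanish on thin sets.
\end{itemize}
For $d=2$ the thin sets are the countable ones, so (TH) holds for every non-atomic $\mu$ and every $\nu$.

\subsection*{Discretization Scheme}

For each \emph{level} $k\in\N$ fix finite Borel partitions $\{E_i\}_i$ of $X$ and $\{F_j\}_j$ of $Y$, with marked points $x_i\in E_i$ and $y_j\in F_j$. The cells have diameter at most $h_k$, where $h_k\to0$, and each partition of $X$ refines the previous one. A \emph{$k$-plan} is a measure
\[
\sum\nolimits_{ij}\pi_{ij}\,\delta_{(x_i,y_j)}
\quad\text{with}\quad
\pi_{ij}\geq0,\quad \sum\nolimits_j\pi_{ij}=\mu[E_i],\quad \sum\nolimits_i\pi_{ij}=\nu[F_j].
\]
It is \emph{$\varepsilon$-optimal} if its cost exceeds the least cost of a $k$-plan by at most $\varepsilon$. The method of \cite{Fr} takes any $\varepsilon_k$-optimal $k$-plan, with $\varepsilon_k\to0$, and sends each cell $E_i$ to the barycenter, or to a geometric median, of its destinations.

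We change this in two ways: barycenters are taken at a coarser level $m\leq k$, and the plan is chosen so as to stay close to them. Define $\V_m[\pi]$ as in \eqref{eq:dispersion}, with $S$ required to be constant on the cells of level $m$. A minimizer is the \emph{projection map} $\B_m[\pi]$, whose value on such a cell $E$ is
\[
\frac1{\pi[E\times Y]}\int_{E\times Y}y\,d\pi(x,y),
\]
or a fixed point of $Y$ if the cell has no mass. Let $\omega_c$ be the modulus of continuity of $c$ for the metric $\max\{|x-x'|,|y-y'|\}$. Our discrete problem is
\begin{equation}\label{eq:DP}\tag{DP}
\Delta_{m,k}=\min\big\{\V_m[\pi]\,:\,\pi\text{ is a $2\omega_c(h_k)$-optimal $k$-plan}\big\}.
\end{equation}
It minimizes a concave quadratic function on a polytope, so it can be solved by inspecting finitely many vertices. We let $\pi_{m,k}$ be any minimizer and put $T_{m,k}=\B_m[\pi_{m,k}]$.

\subsection*{Main Results}

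Our first result says that under (TH) the problems \eqref{eq:DP} detect whether an optimal map exists, and approximate optimal maps when they exist. No uniqueness is assumed.

\begin{thmA}
Let $c(x,y)=|x-y|^2$ and assume \textup{(TH)}. The following are equivalent:
\begin{enumerate}
\item There is an optimal map.
\item $\inf\{\V[\pi]:\pi\in\OK\}=0$.
\item $\lim_m\lim_k\Delta_{m,k}=0$.
\end{enumerate}
When they hold, $\lim_m\limsup_k d_p(T_{m,k},\OM)=0$ for every $1\leq p<\infty$.
\end{thmA}

The functional $\V$ is concave and upper semicontinuous, so compactness does not force the infimum in \emph{ii)} to be attained. In fact the theorem is false for measures on curves in $\R^3$, where the set of optimal maps can be completely arbitrary.

To state this, call a cost \emph{radial} if it is a continuous strictly increasing function of $|x-y|$. This includes the quadratic cost and Monge's original cost $|x-y|$. In Section~\ref{sec:universality} we define \emph{model pairs} $(\mu,\nu)$ of non-atomic measures in $\R^3$. The measure $\nu$ lives on a fixed arc of the twisted cubic, and $\mu$ on one fixed arc and two fixed surface patches. All of these have polynomial parametrizations, in which the densities are positive and $C^\infty$. A \emph{model segment} is a family of model pairs
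\[
(\mu,\nu_t),\qquad \nu_t=(1-t)\nu_0+t\nu_1,\qquad 0\leq t\leq1,
\]
and $\OM(t)$ is the set of optimal maps from $\mu$ to $\nu_t$.

\begin{thmB}
Let $X=Y=[0,1]^3$ and let $c$ be radial. For every Polish space $Z$ and every continuous $\tau:Z\to[0,1]$ there are a model segment $(\mu,\nu_t)$ and a topological embedding $z\mapsto T_z$ of $Z$ into $L^1(\mu,Y)$ such that
\[
\OM(t)=\{T_z:\tau(z)=t\}\quad\text{for every }t\in[0,1].
\]
\end{thmB}

Theorem B limits what any method can do. A \emph{scheme of height $r$} assigns to each pair $(\mu,\nu)$ maps $T_\kk:X\to Y$, $\kk\in\N^r$, in such a way that $T_\kk(x)$ is a Borel function of $(\mu,\nu,x)$. This covers every deterministic procedure, adaptive or not, that applies arithmetic operations and comparisons to the masses of cells. Write
\[
\Lim_\kk=\limsup_{k_1\to\infty}\,\cdots\,\limsup_{k_r\to\infty},
\]
and say that the scheme \emph{converges} on a problem if $\Lim_\kk d_1(T_\kk,\OM)=0$. With ties broken lexicographically, the method of \cite{Fr} has height $1$ and \eqref{eq:DP} has height $2$. By a \emph{step map} we mean a map that takes a constant rational value on each box of a finite partition of the cube into boxes with rational vertices.

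\begin{thmC}
Let $X=Y=[0,1]^3$ and let $c$ be radial.
\begin{enumerate}
\item There is a model segment, with $\OM(t)\neq\emptyset$ for all $t$, such that every scheme of any height fails to converge at some $t$ for which the optimal map is unique.
\item There is a model pair with computable densities and a unique optimal map $T_*$ such that no algorithm outputs step maps $T_\kk$, $\kk\in\N^r$, with $\Lim_\kk d_1(T_\kk,T_*)=0$, whatever the value of $r$.
\end{enumerate}
\end{thmC}

In particular, no change of method allows (SU) to be weakened to uniqueness of the optimal map in the convergence theorem of \cite{Fr}. Together, Theorems A and C locate the threshold.

\begin{corC}
Let $X=Y=[0,1]^d$, $c(x,y)=|x-y|^2$ and $0<s\leq d$. Consider the problems that have an optimal map and whose marginals vanish on all $\mathcal H^s$-null sets. There is a scheme converging on all of them if and only if $s>d-2$.
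\end{corC}

\subsection*{Related Work and Our Contribution}

The convergence theorems for discretized maps that are closest to Theorem A assume (SU), or conditions that imply it. Besides \cite{Fr}, we mention the rates of Li and Nochetto \cite{LN} for Lipschitz maps and the sharp stability estimates of Ford \cite{Fo} for sources of any dimension above $d-1$. Gigli \cite{Gi} characterized the sources for which (SU) holds for every target, and his result shows that this line of work cannot cover measures on smooth hypersurfaces. For such measures the structure and uniqueness of optimal plans were studied in \cite{GM00,AKM}. Conditions ensuring that a map exists between spheres or strictly convex hypersurfaces appear in \cite{KW,HM}. We know of no earlier necessary and sufficient condition, and of no convergent discrete method, under a hypothesis like (TH), even in the plane. The alternating chains in our proof are of the kind used in \cite{AKM,MR} to study uniqueness.

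As for Theorems B and C, optimal plans can always be chosen as Borel functions of the data \cite[Corollary 5.22]{Vi}, \cite{BM}, and optimal maps depend measurably on the data under (SU) \cite{FGM}. Theorem C shows that no Borel choice of optimal maps is possible in general. The nearest result in spirit is the recent one of Toneian \cite{To}, who represents parametrized Borel minimization problems as transport problems whose costs are allowed to be infinite. In Theorem B the cost is fixed and Euclidean and the densities are smooth. All the complexity comes from the requirement that mass is not split.

Several ingredients of Sections~\ref{sec:universality} and~\ref{sec:schemes} are borrowed. Curves in $\R^3$ on which any two points are Voronoi neighbors are classical in computational geometry \cite{DV,EK}. Setting one heavy edge against many light ones is a standard device in hardness proofs for graph orientation \cite{EKS}. Irrational rotations were used to obstruct measurable matchings by Laczkovich \cite{La}, and to build counterexamples in OT by Ambrosio and Pratelli \cite{AP}. Counting the limits used by a numerical method is the point of view of Hansen \cite{Ha}, and non-Borel sets are used to rule out classification theorems in \cite{FRW}. Our contribution is a reduction that combines these devices and loses no information about the set of solutions.

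\subsection*{Outline}

Section~\ref{sec:scheme} identifies the limits of \eqref{eq:DP}. Sections~\ref{sec:convergence} and~\ref{sec:universality} prove and discuss Theorems A and B, and are independent of each other. Section~\ref{sec:schemes} derives Theorem C and Corollary C. The Appendix states the tools we need from descriptive set theory and proves a diagonal lemma.

\section{Least Dispersion Approximation of \texorpdfstring{$(X,Y,\mu,\nu,c)$}{an OT Problem}}\label{sec:scheme}

In this section $c$ is any continuous cost. We say that $\pi\in\mathcal A(\mu,\nu)$ and a $k$-plan \emph{match} if they give the same mass to each product $E_i\times F_j$ of level $k$. Every $\pi$ matches exactly one $k$-plan. Conversely, a $k$-plan is matched by its \emph{continuous version} \cite{Fr}
\[
\sum_{\pi_{ij}>0}\frac{\pi_{ij}}{\mu[E_i]\,\nu[F_j]}\,(\mu\otimes\nu)|_{E_i\times F_j}\in\mathcal A(\mu,\nu).
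\]

\begin{lemma}\label{lem:match}
If $\pi\in\mathcal A(\mu,\nu)$ matches the $k$-plan $\pi'$ and $m\leq k$, then
\[
|\I[\pi]-\I[\pi']|\leq\omega_c(h_k),\quad
|\B_m[\pi]-\B_m[\pi']|\leq h_k,\quad
|\V_m[\pi]^{1/2}-\V_m[\pi']^{1/2}|\leq h_k .
\]
\end{lemma}

\begin{proof}
The plan $\pi'$ is the image of $\pi$ under the map that collapses each $E_i\times F_j$ to $(x_i,y_j)$. This map moves both coordinates by at most $h_k$ and keeps $x$ in its cell of level $m$. The first two bounds follow by integration, and the third by the triangle inequality in $L^2(\pi)$.
\end{proof}

\begin{proposition}\label{prop:limits}
Let $\Delta_m=\inf_{\OK}\V_m$.
\begin{enumerate}
\item For each $m$ we have $\lim_k\Delta_{m,k}=\Delta_m$. Every subsequence of $(T_{m,k})_k$ has a further subsequence converging uniformly to $\B_m[\pi]$, for some $\pi\in\OK$ with $\V_m[\pi]=\Delta_m$.
\item The numbers $\Delta_m$ decrease to $\inf_{\OK}\V$.
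\end{enumerate}
\end{proposition}

\begin{proof}
Write $\omega=\omega_c(h_k)$. By Lemma~\ref{lem:match} every $k$-plan costs at least $\I_*-\omega$, while a $k$-plan matching an element of $\OK$ costs at most $\I_*+\omega$. The latter is therefore admissible in \eqref{eq:DP}, which gives $\limsup_k\Delta_{m,k}\leq\Delta_m$.

It also follows that $\I[\pi_{m,k}]\leq\I_*+3\omega$, so the continuous version of $\pi_{m,k}$ costs at most $\I_*+4\omega$. Any subsequence of these continuous versions thus has a further subsequence converging weakly to some $\pi\in\OK$. For a Borel set $E$, the function $\pi\mapsto\int_{E\times Y}y\,d\pi$ is weakly continuous on $\mathcal A(\mu,\nu)$, as one sees by approximating $\one_E$ in $L^1(\mu)$ by continuous functions. Hence $\B_m$ and
\[
\V_m[\pi]=\int|y|^2\,d\nu-\int|\B_m[\pi]|^2\,d\mu
\]
are continuous on $\mathcal A(\mu,\nu)$. By Lemma~\ref{lem:match}, along the further subsequence we get $T_{m,k}\to\B_m[\pi]$ and $\Delta_{m,k}\to\V_m[\pi]\geq\Delta_m$. This proves \emph{i)}.

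The partitions of $X$ are nested, and a continuous map is a uniform limit of maps constant on their cells. So $\V_m[\pi]$ decreases to $\V[\pi]$ for each $\pi$, and \emph{ii)} follows by exchanging two infima.
\end{proof}

\section{Convergence of Projection Maps without Uniqueness}\label{sec:convergence}

We now take $c(x,y)=|x-y|^2$ and assume (TH). By Proposition~\ref{prop:limits}, it remains to show that an optimal plan of small dispersion can be rounded to an exactly optimal map. The idea is to view each source point as an edge between two possible destinations. Under (TH) at most two edges meet at a typical destination, so the edges form chains. If a sequence of nearly deterministic plans keeps changing its choice on a chain, then all the edges of that chain must carry the same mass, and rounding respects the marginals.

\subsection{Faces of a Brenier Potential}

By Kantorovich duality \cite[Theorem 5.10]{Vi} there is a convex Lipschitz function on $\R^d$ such that a plan in $\mathcal A(\mu,\nu)$ is optimal if and only if it is concentrated on the graph of its subdifferential. Add to it the squared distance to a ball containing $X$ in its interior, and call the sum $\phi$. The subdifferential on $X$ is unchanged, and now both $\phi$ and its Legendre transform $\phi^*$ are finite. Put
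\[
L_x=\partial\phi(x),\qquad M_y=\partial\phi^*(y).
\]
These are compact convex sets, and $y\in L_x$ if and only if $x\in M_y$.

By Zaj\'i\v cek's theorem \cite{Za}, the set where the subdifferential of a finite convex function on $\R^d$ has dimension at least $2$ is thin. Let $A$ be the set of atoms of $\nu$, and define the Borel sets
\[
X_0=\{x\in X:\dim L_x\leq1\},\qquad Y_0=\{y\in Y\setminus A:\dim M_y\leq1\}.
\]
Then (TH) gives
\begin{equation}\label{eq:full}
\mu[X_0]=1,\qquad\nu[Y_0\cup A]=1 .
\end{equation}
A \emph{face} is a set $L_x$ with $x\in X_0$. It is either a point or a segment, and in the second case we call it an \emph{edge}. We write $L^\circ$ for an edge $L$ without its endpoints.

\begin{lemma}\label{lem:faces}
Let $L$ be an edge.
\begin{enumerate}
\item No other face meets $L^\circ$.
\item If $y\in Y_0$ belongs to $L$ and to another edge $L'$, then it belongs to no third edge, and there is only one $x$ with $L_x=L$.
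\end{enumerate}
\end{lemma}

\begin{proof}
For any $x,x'$, the nonnegative function $z\mapsto\phi(x')+\phi^*(z)-x'\cdot z$ has zero set $L_{x'}$ and is affine on $L_x$. Therefore
\begin{equation}\label{eq:relint}
\text{if $L_{x'}$ meets the relative interior of $L_x$, then }L_x\subset L_{x'} .
\end{equation}
If a face $L'$ meets $L^\circ$ we get $L\subset L'$. Then $L'$ is an edge and $L$ meets $(L')^\circ$, so also $L'\subset L$. This proves \emph{i)}.

In \emph{ii)} write $L=L_x$ and $L'=L_{x'}$. By \emph{i)} we have $L\cap L'=\{y\}$. The set $M_y$ contains $x\neq x'$, so it is a segment. Let $z$ be in its relative interior and let $y'\in L_z$. The analogue of \eqref{eq:relint} for $\phi^*$ gives $M_y\subset M_{y'}$, whence $y'\in L\cap L'$. So $L_z=\{y\}$. The only points whose subdifferential can be an edge through $y$ are thus the two endpoints of $M_y$, and these must be $x$ and $x'$.
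\end{proof}

\subsection{Rounding of Optimal Plans}

Source points with the same face can be exchanged at no cost. The next lemma handles the rounding within such a group.

\begin{lemma}\label{lem:block}
Let $\alpha\in\mathcal P(X)$, possibly with atoms, and let $S_n:X\to Y$ be Borel maps such that $(S_n)_\#\alpha$ converges weakly to $\beta$. Then $\mathcal T(\alpha,\beta)$ is nonempty, and its distance to $S_n$ in $L^2(\alpha)$ tends to $0$.
\end{lemma}

\begin{proof}
It suffices to prove this along a subsequence of any given subsequence. Split $\alpha=\alpha_a+\alpha_c$ into its atomic and non-atomic parts. We may suppose that $S_n(x)$ converges to some $S(x)$ at every atom $x$. After changing $S_n$ by at most $1/n$, we may also suppose that it takes finitely many values. The measures $(S_n)_\#\alpha_c$ converge weakly to $\beta_c=\beta-S_\#\alpha_a$, which is therefore nonnegative.

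An optimal coupling of $(S_n)_\#\alpha_c$ with $\beta_c$ gives a decomposition $\beta_c=\sum_z\beta_{n,z}$, indexed by the values of $S_n$, in which $\beta_{n,z}$ has mass $\alpha_c[S_n=z]$ and
\[
\sum\nolimits_z\int|y-z|^2\,d\beta_{n,z}(y)\longrightarrow0 .
\]
A non-atomic measure can be mapped onto any measure of the same mass. Define $T_n$ off the atoms so that it sends $\alpha_c|_{\{S_n=z\}}$ to $\beta_{n,z}$, and let $T_n=S$ on the atoms. Then $T_n\in\mathcal T(\alpha,\beta)$ and $\|T_n-S_n\|_{L^2(\alpha)}\to0$.
\end{proof}

\begin{proposition}\label{prop:rounding}
Let $\pi_n\in\OK$ and let $S_n:X\to Y$ be Borel maps with
\[
\int|y-S_n(x)|^2\,d\pi_n\longrightarrow0 .
\]
Then $\OM\neq\emptyset$ and $d_2(S_n,\OM)\to0$.
\end{proposition}

\begin{proof}
As in the previous proof, we are free to pass to subsequences.

\emph{Step 1: disintegration over the faces.}
Identify a face $L$ with the lexicographically ordered pair $(L^-,L^+)$ of its endpoints. Since $\partial\phi$ is upper semicontinuous, $q(x)=L_x$ is a Borel map on $X_0$. Let $\lambda=q_\#\mu$ and fix a Borel set $\mathcal F$ of faces with $\lambda[\mathcal F]=1$. Disintegrating with respect to $q$, we obtain
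\[
\mu=\int\mu_L\,d\lambda(L),\qquad
\pi_n=\int\pi_{n,L}\,d\lambda(L),\qquad
\nu=\int\nu_{n,L}\,d\lambda(L).
\]
Here $\pi_{n,L}\in\mathcal A(\mu_L,\nu_{n,L})$, and $\mu_L$ and $\nu_{n,L}$ are concentrated on $q^{-1}(L)$ and $L\cap Y$. Along a subsequence,
\begin{equation}\label{eq:local}
\int|y-S_n(x)|^2\,d\pi_{n,L}\longrightarrow0\quad\text{for $\lambda$-a.e. }L .
\end{equation}

Let $G$ be the Borel set of pairs $(L,y)$ with $L\in\mathcal F$ an edge and $y\in L^\circ$. By Lemma~\ref{lem:faces}, such a point $y$ lies in no other face. So $(L,y)\mapsto y$ is injective on $G$, and by the Lusin--Souslin theorem it has a Borel image $G'$ and a Borel inverse. The restriction to $G$ of $\int\delta_L\otimes\nu_{n,L}\,d\lambda$ is the image of $\nu|_{G'}$ under this inverse, and hence does not depend on $n$. For almost every edge we can therefore write
\begin{equation}\label{eq:endpoints}
\nu_{n,L}=\eta_L+p_n(L,L^-)\,\delta_{L^-}+p_n(L,L^+)\,\delta_{L^+},
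\end{equation}
with $\eta_L$ concentrated on $L^\circ$ and independent of $n$. For a face $L=\{y\}$ we put $\eta_L=\nu_{n,L}=\delta_y$.

\emph{Step 2: the oscillating edges.}
A \emph{flag} is a pair $e=(L,y)$ formed by an edge of $\mathcal F$ and one of its endpoints, the \emph{vertex} $y=\vv(e)$. The flags carry the finite measure
\[
\m=\int_{\text{edges}}\big(\delta_{(L,L^-)}+\delta_{(L,L^+)}\big)\,d\lambda(L).
\]
By \eqref{eq:endpoints}, the measure $\vv_\#(p_n\m)=\nu-\int\eta_L\,d\lambda$ does not depend on $n$. Disintegrate $\m$ with respect to $\vv$, and let $w(e)$ be the conditional mass of $\{e\}$. At most two flags have a given vertex in $Y_0$. Hence $w>0$ a.e.\ on $\vv^{-1}(Y_0)$, and for $\vv_\#\m$-a.e.\ $y\in Y_0$
\begin{equation}\label{eq:balance}
\sum\nolimits_{\vv(e)=y}w(e)\,p_n(e)\quad\text{does not depend on }n .
\end{equation}

The two sequences $p_n(L,L^\pm)$ have sum $1-\eta_L[L]$, so they converge or diverge together. By a diagonal extraction we make them converge at every atom of $\lambda$. Let $U$ be the set of edges where they diverge, and $\Phi$ the set of flags of these edges. The measure $\m$ has no atoms in $\Phi$. We keep $U$ and $\Phi$ fixed when passing to further subsequences.

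Each $e\in\Phi$ has $p_n(e)>0$ for some $n$, and $\vv_\#(p_n\m)\leq\nu$. By \eqref{eq:full}, almost every $e\in\Phi$ thus has its vertex in $Y_0\cup A$. For almost every $e\in\Phi$ with vertex in $Y_0$, relation \eqref{eq:balance} shows that there is a second flag $\iota e$ with the same vertex, that $w(\iota e)>0$, and that $\iota e\in\Phi$. Both flags have positive conditional mass, so the involution $\iota$ preserves null sets.

By Lemma~\ref{lem:faces}, the edge $L$ of such a flag is the face of a single point, so $\mu_L$ is a Dirac mass. This applies to almost every $L\in U$, because only countably many edges have both endpoints in $A$. Now \eqref{eq:local} implies that the variance of $\nu_{n,L}$ tends to $0$, so all cluster points of \eqref{eq:endpoints} are Dirac masses. Since $\eta_L[L]<1$ on $U$, this forces $\eta_L=0$. It also forces the cluster values of $p_n(e)$ to be exactly $0$ and $1$, for almost every $e\in\Phi$.

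We return to \eqref{eq:balance}, which reads
\[
w(e)\,p_n(e)=\kappa-w(\iota e)\,p_n(\iota e)
\]
with $\kappa$ independent of $n$. The upper limit gives $w(e)=\kappa$, and the lower limit gives $w(\iota e)=\kappa$. Consequently $\iota$ preserves $\m$, and $p_n(e)+p_n(\iota e)=1$.

Let $\rho$ be the involution exchanging the two flags of an edge. It also preserves $\m$. Call a Borel function $p:\Phi\to[0,1]$ \emph{alternating} if
\[
p\circ\rho=1-p\ \text{ on }\Phi,\qquad p\circ\iota=1-p\ \text{ on }\Phi\cap\vv^{-1}(Y_0).
\]
After discarding a null set invariant under $\rho$ and $\iota$, all the statements above hold everywhere on $\Phi$, and every $p_n$ is alternating. From now on $\m$ is restricted to $\Phi$. Note that
\begin{equation}\label{eq:half}
\vv_\#(p\,\m)|_{Y_0}=\tfrac12\,(\vv_\#\m)|_{Y_0}\quad\text{for every alternating }p .
\end{equation}

\emph{Step 3: rounding.}
Let $\hat p_n(e)$ be the integer nearest to $p_N(e)$, where $N$ is the first index $N\geq n$ with $p_N(e)\neq\frac12$. This index is the same for $e$, $\rho e$ and $\iota e$, so $\hat p_n$ is alternating. Since the only cluster values of $p_n(e)$ are $0$ and $1$, we have $\hat p_n-p_n\to0$ pointwise and in $L^1(\m)$.

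\emph{Step 4: correction at the atoms.}
By \eqref{eq:half}, rounding can change the mass received only at points of $A$. Join each $e\in\Phi$ to $\rho e$ and, where it is defined, to $\iota e$. In this graph the flags of $\Phi_A=\Phi\cap\vv^{-1}(A)$ have degree one and all others have degree two. So the component of a flag of $\Phi_A$ is a finite path or an infinite ray. For $l=0,1,2,\dots$, the sets of flags at position $l$ on a ray are disjoint and have equal measure. They are therefore null, and we discard them.

Exchanging the two ends of each finite path gives a measure preserving involution $e\mapsto e^*$ of $\Phi_A$. The steps of a path are $\rho,\iota,\rho,\dots,\rho$, so their number is odd and $p(e^*)=1-p(e)$ for alternating $p$. For $a,b\in A$ put
\[
P_{ab}=\{e\in\Phi_A:\vv(e)=a,\ \vv(e^*)=b\},\qquad r_{ab}(p)=\int_{P_{ab}}p\,d\m .
\]
Every alternating $p$ then satisfies
\begin{equation}\label{eq:atoms}
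r_{ab}(p)+r_{ba}(p)=\m[P_{ab}],\qquad \vv_\#(p\,\m)[\{a\}]=\sum\nolimits_b r_{ab}(p).
\end{equation}
In particular $r_{aa}(p)$ does not depend on $p$. Pass to a subsequence along which each $r_{ab}(p_n)$ has a limit $r_{ab}\in[0,\m[P_{ab}]]$. Then $r_{ab}(\hat p_n)\to r_{ab}$ as well.

Order the countable set $A$. For $a<b$ choose a set $N_{ab}^n\subset P_{ab}$ of measure $|r_{ab}(\hat p_n)-r_{ab}|$, contained in $\{\hat p_n=1\}$ if $r_{ab}(\hat p_n)>r_{ab}$ and in $\{\hat p_n=0\}$ otherwise. This is possible because $\m$ is non-atomic. Replace $\hat p_n$ by $1-\hat p_n$ on all paths starting in these sets. The result $\tilde p_n$ is alternating and takes values in $\{0,1\}$. By \eqref{eq:atoms} it satisfies $r_{ab}(\tilde p_n)=r_{ab}$ for all $a,b$.

If $\ell(e)$ is the number of flags in the path of $e$, the modified set has measure $\sum_{a<b}\int_{N^n_{ab}}\ell\,d\m$. This tends to $0$ by dominated convergence, since $\m[N^n_{ab}]\to0$ and $\sum_{a<b}\int_{P_{ab}}\ell\,d\m\leq\m[\Phi]$. Using \eqref{eq:half} and \eqref{eq:atoms} we conclude that
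\begin{equation}\label{eq:rounded}
\|\tilde p_n-p_n\|_{L^1(\m)}\to0,\qquad
\vv_\#(\tilde p_n\m)=\lim_{j}\int_U\nu_{j,L}\,d\lambda(L)\quad\text{for every }n,
\end{equation}
the limit being in total variation.

\emph{Step 5: construction of the maps.}
For $x\in q^{-1}(U)$ let $T_n(x)$ be the endpoint $y$ of $L_x$ with $\tilde p_n(L_x,y)=1$. This map sends $\mu|_{q^{-1}(U)}$ to $\vv_\#(\tilde p_n\m)$, and
\[
\int_{q^{-1}(U)\times Y}|y-T_n(x)|^2\,d\pi_n\leq\diam(Y)^2\,\|\tilde p_n-p_n\|_{L^1(\m)}\longrightarrow0 .
\]
Together with the hypothesis, this gives $T_n-S_n\to0$ in $L^2(\mu|_{q^{-1}(U)})$.

For almost every $L\notin U$ the measures $\nu_{n,L}$ converge in total variation to some $\nu_L$, and \eqref{eq:local} shows that $(S_n)_\#\mu_L\to\nu_L$ weakly. By Lemma~\ref{lem:block} the set
\[
D_L=\{\gamma\in\mathcal A(\mu_L,\nu_L):\V[\gamma]=0\}
\]
is nonempty, and $\inf_{\gamma\in D_L}\int|y-S_n(x)|^2\,d\gamma\to0$. The functional $\V$ is upper semicontinuous, so the relation $\gamma\in D_L$ is Borel in $(L,\gamma)$. Theorem~\ref{thm:selection} provides a measurable choice $\gamma_{n,L}\in D_L$ that attains the infimum up to $1/n$.

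The measure $\int_{\mathcal F\setminus U}\gamma_{n,L}\,d\lambda$ is induced by a map. Indeed, if $\kappa_x$ denotes its conditional law given $x$, uniqueness of disintegrations gives $\gamma_{n,L}=\int\delta_x\otimes\kappa_x\,d\mu_L$ for a.e.\ $L$, so that almost every $\kappa_x$ is a Dirac mass. We use this map to define $T_n$ outside $q^{-1}(U)$. By dominated convergence $d_2(T_n,S_n)\to0$. Finally, \eqref{eq:rounded} gives
\[
(T_n)_\#\mu=\lim_j\int_U\nu_{j,L}\,d\lambda+\int_{\mathcal F\setminus U}\nu_L\,d\lambda=\lim_j\int_{\mathcal F}\nu_{j,L}\,d\lambda=\nu ,
\]
and $T_n(x)\in\partial\phi(x)$ for $\mu$-a.e.\ $x$. Hence $T_n\in\OM$.
\end{proof}

\subsection{Proof of Theorem A}

\begin{proof}
If $T\in\OM$, then $\pi_T\in\OK$ by \eqref{eq:pratelli} and $\V[\pi_T]=0$. So \emph{i)} implies \emph{ii)}. The converse is Proposition~\ref{prop:rounding}, applied to a minimizing sequence and its barycentric projections. The equivalence of \emph{ii)} and \emph{iii)} is contained in Proposition~\ref{prop:limits}.

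Assume these conditions and fix $m$. Apply Proposition~\ref{prop:limits} to a subsequence that realizes $\limsup_kd_2(T_{m,k},\OM)$. We obtain $\pi_m\in\OK$ such that $S_m=\B_m[\pi_m]$ satisfies
\[
\limsup_kd_2(T_{m,k},\OM)=d_2(S_m,\OM),\qquad\int|y-S_m(x)|^2\,d\pi_m=\Delta_m .
\]
Since $\Delta_m\to0$, Proposition~\ref{prop:rounding} gives $d_2(S_m,\OM)\to0$. The other exponents follow from the uniform equivalence of the metrics $d_p$.
\end{proof}

\subsection{Discussion}

Two planar examples explain the two changes we made to the method of \cite{Fr}. The first shows why the plan has to be chosen, and the second why two levels are used.

\begin{example}
Let $\mu$ be uniform on the four segments $\{(\pm r,0),(0,\pm r):1\leq r\leq2\}$, and $\nu$ uniform on the four segments $\{\frac12(\pm r,\pm r):1\leq r\leq2\}$. Each source point has two nearest targets, one clockwise and one counterclockwise. The optimal plans turn a fraction $p(r)$ of the mass at radius $r$ clockwise, and the optimal maps correspond to $p(r)\in\{0,1\}$. The $k$-plans matching the plan $p\equiv\frac12$ are $2\omega_c(h_k)$-optimal. Their barycentric projections converge to $x\mapsto x/2$, which is at distance at least $\frac12$ from $\OM$.
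\end{example}

\begin{example}
Let $\mu$ be uniform on $\{0\}\times[0,1]$ and $\nu$ uniform on $\{-1,1\}\times[0,1]$. In this classical example the only optimal plan splits each point horizontally, so there is no optimal map and $\lim_m\lim_k\Delta_{m,k}=1$. Suppose that level $k$ cuts the source into $2^{k+1}$ equal intervals and each target segment into $2^k$, all marked at their midpoints. Sending the source intervals alternately left and right gives an optimal $k$-plan. Hence $\Delta_{k,k}=0$ for every $k$.
\end{example}

Theorem A gives no rate, and \eqref{eq:DP} is not a convex problem, so we make no claim of efficiency. We do not know whether some scheme of height $1$ converges on all solvable problems satisfying (TH).

\section{Universality of the Monge Problem}\label{sec:universality}

Theorem B is proved by three reductions. We first identify the optimal maps of a model pair with the $\pm1$-valued solutions of a linear integral equation. We then show that such an equation can express countably many Boolean constraints on measurable functions. Finally we write down constraints whose solutions are the points of $Z$.

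Similarities preserve the class of radial costs, and our measures will not depend on the cost. We may therefore work in a cube $X=Y=[-R,R]^3$, with $R$ an integer large enough to contain the construction.

\subsection{Transport onto the Twisted Cubic}

Let $\gamma(s)=(s,s^2,s^3)$.

\begin{lemma}\label{lem:cubic}
There is a polynomial map $\xi:\R^2\to\R^3$ with rational coefficients such that the points of $\gamma(\R)$ nearest to $\xi(a,b)$ are exactly $\gamma(a)$ and $\gamma(b)$. It is an injective immersion on $\{a<b\}$.
\end{lemma}

\begin{proof}
The polynomial
\[
P(s)=(s-a)^2(s-b)^2\big((s+a+b)^2+1+2(a^2+ab+b^2)\big)
\]
is nonnegative and vanishes only at $a$ and $b$. With $u=a+b$ and $v=ab$,
\begin{align*}
P(s)&=(s^2-us+v)^2(s^2+2us+3u^2-2v+1)\\
&=s^6+s^4+c_3s^3+c_2s^2+c_1s+c_0,
\end{align*}
where the $c_i$ are integer polynomials in $a,b$. On the other hand,
\[
|\gamma(s)-x|^2=s^6+s^4-2x_3s^3+(1-2x_2)s^2-2x_1s+|x|^2 .
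\]
For $x=\xi(a,b)=\frac12(-c_1,1-c_2,-c_3)$ the two expressions differ by a constant. This proves the first claim and the injectivity. If $a<b$, the minima of $P$ at $a$ and $b$ are nondegenerate. By the implicit function theorem these critical points depend smoothly on $x$, so $\xi$ has a smooth local left inverse.
\end{proof}

For $u,v\in(0,1)$ define three families of targets and three families of sources:
\begin{alignat*}{3}
y_+(v)&=\gamma(v),&\qquad y_0(u)&=\gamma(1+u),&\qquad y_-(v)&=\gamma(2+v),\\
x_+(v,u)&=\xi(v,1+u),& x_0(v)&=\xi(v,2+v),& x_-(v,u)&=\xi(1+u,2+v).
\end{alignat*}
The sources are all distinct. The points of the cubic nearest to $x_0(v)$ are $y_+(v)$ and $y_-(v)$, and those nearest to $x_\pm(v,u)$ are $y_\pm(v)$ and $y_0(u)$.

\begin{definition}
Let $K\in C^\infty([0,1]^2)$ and let $g\in C^\infty(\R)$ be supported in $[0,1]$. Assume that $|K|,|g|\leq\frac14$, that $\int g=0$, and that $\int_0^1K(v,u)\,du=0$ for all $v$. The \emph{model pair} with data $(K,g)$ is given by
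\begin{align*}
3\mu&=(x_0)_\#dv+(x_+)_\#\big((1+K)\,dv\,du\big)+(x_-)_\#\big((1-K)\,dv\,du\big),\\
3\nu&=(y_+)_\#dv+(y_-)_\#dv+(y_0)_\#\big((1+g)\,du\big).
\end{align*}
\end{definition}

To a measurable sign function $\sigma:(0,1)\to\{\pm1\}$ we associate the map $T^\sigma$ given by
\[
x_0(v)\mapsto y_{\sigma(v)}(v),\qquad
x_{\sigma(v)}(v,u)\mapsto y_0(u),\qquad
x_{-\sigma(v)}(v,u)\mapsto y_{-\sigma(v)}(v).
\]
Writing $|\cdot|$ for Lebesgue measure and using $|y_+(v)-y_-(v)|\geq2$, we get
\begin{equation}\label{eq:bilip}
\tfrac23\,|\{\sigma\neq\sigma'\}|\leq d_1(T^\sigma,T^{\sigma'})\leq\diam(Y)\,|\{\sigma\neq\sigma'\}| .
\end{equation}

\begin{proposition}\label{prop:gadget}
For every radial cost, the optimal maps of the model pair with data $(K,g)$ are exactly the maps $T^\sigma$ such that
\begin{equation}\label{eq:integral}
\int_0^1K(v,u)\,\sigma(v)\,dv=g(u)\quad\text{for all }u\in[0,1].
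\end{equation}
\end{proposition}

\begin{proof}
There is a plan in $\mathcal A(\mu,\nu)$ that moves every point to a nearest point of the cubic. Split $x_0(v)$ equally between $y_+(v)$ and $y_-(v)$. Of the density $1\pm K\geq\frac34$ at $x_\pm(v,u)$, send $\frac12(1+g(u))\leq\frac58$ to $y_0(u)$ and the rest to $y_\pm(v)$. Then $y_0(u)$ receives density $1+g(u)$, and $y_\pm(v)$ receives $\frac12+1-\frac12=1$.

The cost is strictly increasing in the distance, so the optimal plans are exactly those with this nearest point property. By \eqref{eq:pratelli} the same is true of the optimal maps.

Let $T$ be any map that selects a nearest point, and define $\sigma$ by $T(x_0(v))=y_{\sigma(v)}(v)$. The density of $3T_\#\mu$ at $y_\pm(v)$ is
\[
\one_{\{\sigma(v)=\pm1\}}+\int_0^1(1\pm K(v,u))\,\one_{\{T(x_\pm(v,u))=y_\pm(v)\}}\,du .
\]
The weight $1\pm K(v,\cdot)$ is positive and has integral $1$. So this density equals $1$ if and only if the inner indicator is a.e.\ $0$ when $\sigma(v)=\pm1$ and a.e.\ $1$ otherwise. In other words, $T_\#\mu$ agrees with $\nu$ on the two outer arcs if and only if $T=T^\sigma$. The density of $3T^\sigma_\#\mu$ at $y_0(u)$ is $\int_0^1(1+\sigma(v)K(v,u))\,dv$. Equating it with $1+g(u)$ gives \eqref{eq:integral}, both sides of which are continuous in $u$.
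\end{proof}

\subsection{Systems of Constraints}

We identify $(0,1)$ with the circle $\R/\mathbb Z$ up to a point, and add arguments modulo $1$.

\begin{definition}
A \emph{system} has a parameter $t\in[0,1]$ and a countably infinite family $\chi=(\chi_i)_i$ of unknown measurable functions $\chi_i:(0,1)\to\{0,1\}$. It consists of countably many constraints of the two forms
\begin{gather}
\big(\chi_{i_1}(s+\theta_1),\dots,\chi_{i_N}(s+\theta_N)\big)\in\mathcal R\quad\text{for a.e. }s\in J,\label{eq:relation}\\
\int_0^1\psi\,\chi_i\,ds=\alpha+t\alpha'.\label{eq:moment}
\end{gather}
Here $\mathcal R\subset\{0,1\}^N$, $J\subset(0,1)$ is an open interval, $\psi\in C_c^\infty(0,1)$, and $\theta_l,\alpha,\alpha'$ are real numbers. The set of all families $\chi$ is given the product of the $L^1$ topologies.
\end{definition}

\begin{proposition}\label{prop:system}
For every system there are a model segment and a topological embedding $\chi\mapsto T[\chi]$ into $L^1(\mu,Y)$ such that, for every radial cost and every $t$,
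\[
\OM(t)=\{T[\chi]:\chi\text{ solves the system with parameter }t\}.
\]
\end{proposition}

\begin{proof}
We first make the constraints linear. For each constraint \eqref{eq:relation} introduce new $\{0,1\}$-valued unknowns $\chi^r$, $r\in\mathcal R$. Require that they vanish a.e.\ outside $J$, and that a.e.\ on $J$
\[
\sum\nolimits_{r}\chi^r(s)=1,\qquad\sum\nolimits_{r}r_l\,\chi^r(s)=\chi_{i_l}(s+\theta_l)\quad(1\leq l\leq N).
\]
These equations can be solved exactly when \eqref{eq:relation} holds. In that case $\chi^r$ must be the indicator of the set of $s\in J$ where the tuple in \eqref{eq:relation} equals $r$. This indicator is defined for every $\chi$ and depends continuously on it.

Enumerate all the unknowns, old and new, as $\chi_1,\chi_2,\dots$, and pack them into one sign function by
\begin{equation}\label{eq:packing}
\sigma\big(2^{-i}(1+s)\big)=2\chi_i(s)-1,\qquad 0<s<1,\quad i\geq1 .
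\end{equation}
This is a homeomorphism onto the set of all sign functions in $L^1$. Filling in the new unknowns as above and setting $T[\chi]=T^\sigma$, we get an embedding by \eqref{eq:bilip}.

Each pointwise linear equation is imposed on an interval. Remove from it the finitely many points where some $s+\theta_l$ is an integer. The equation is equivalent to the countably many equations obtained by testing it against a fixed smooth nonnegative bump, rescaled to each closed rational interval in the remaining set. After a change of variables, the test function acting on each unknown lies in $C_c^\infty(0,1)$. By \eqref{eq:packing} the whole system is therefore equivalent to a sequence of equations
\begin{equation}\label{eq:moments}
\int_0^1f_n\,\sigma\,dv=\alpha_n+t\alpha_n',\qquad f_n\in C^\infty([0,1]),\quad n\geq1 .
\end{equation}
Let $e_n$ be a fixed nonzero smooth bump of mean zero, rescaled to have support in $(2^{-n-1},2^{-n})$. Put
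\[
K(v,u)=\sum_n\varepsilon_nf_n(v)\,e_n(u),\qquad g_t(u)=\sum_n\varepsilon_n(\alpha_n+t\alpha_n')\,e_n(u),
\]
with $\varepsilon_n>0$ so small that the $n$-th terms have $C^n$ norm at most $2^{-n-2}$ for all $t\in[0,1]$. The data $(K,g_t)$ define a model segment. Since the $e_n$ have disjoint supports, equation \eqref{eq:integral} for these data is equivalent to \eqref{eq:moments}. Proposition~\ref{prop:gadget} completes the proof.
\end{proof}

To reach non-compact spaces we must be able to impose a strict inequality. The next lemma does this, using the measurability of the unknowns. Let $\vartheta=\sqrt2$.

\begin{lemma}\label{lem:rotation}
For a measurable $E\subset(0,1)$ consider the constraint
\begin{equation}\label{eq:rotation}
\chi(s+\vartheta)=\max\{\one_E(s),\,1-\chi(s)\}\quad\text{for a.e. }s,
\end{equation}
on a measurable $\chi$ with values in $\{0,1\}$. It has no solution if $|E|=0$. If $|E|>0$ it has exactly one solution $\chi_E$, and $\one_E\mapsto\chi_E$ is continuous in $L^1$.
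\end{lemma}

\begin{proof}
If $|E|=0$ then $\chi(s+\vartheta)=1-\chi(s)$. So $\chi$ is invariant under the ergodic rotation by $2\vartheta$ and is constant, which is absurd. If $|E|>0$, then $N_E(s)=\min\{n\geq1:s-n\vartheta\in E\}$ is finite a.e.\ by ergodicity. By induction on $N_E$, the constraint says that $\chi$ is the indicator of the set where $N_E$ is odd. This also gives
\[
\|\chi_E-\chi_{E'}\|_{L^1}\leq|\{N_E>n\}|+n\,|E\triangle E'|
\]
for every $n$ and every $E'$ of positive measure, which proves continuity.
\end{proof}

\subsection{Proof of Theorem B}

\begin{proof}
By Theorem~\ref{thm:polish} we can realize $Z$ as a relatively closed subset of $(0,1)^{\N}$, with coordinates $z_1,z_2,\dots$. Adjoin the coordinate $z_0=\frac14+\frac12\tau(z)$. Since $\tau$ is continuous, $Z$ remains relatively closed in $(0,1)^{\N\cup\{0\}}$. We define a system with unknowns $\chi_n,\chi_n',\chi_n''$, $n\geq0$, and four groups of constraints.

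\emph{Monotonicity.} For every $n$ and every rational $\theta\in(0,1)$ require $\chi_n(s+\theta)\leq\chi_n(s)$ for a.e.\ $s\in(0,1-\theta)$. By continuity of translations in $L^1$ this extends to all $\theta$. So these constraints say that $\chi_n=\one_{(0,z_n)}$ a.e.\ for some $z_n\in[0,1]$.

\emph{Strict inequalities.} Require that $\chi_n'$ solves \eqref{eq:rotation} with $\one_E=\chi_n$, and that $\chi_n''$ solves it with $\one_E=1-\chi_n$. By Lemma~\ref{lem:rotation} this is possible exactly when $0<z_n<1$. The functions $\chi_n'$ and $\chi_n''$ are then determined by $z_n$ and depend continuously on it.

\emph{Membership in $Z$.} Consider all $N$ and all rationals $\delta>0$ and $0<a_n<b_n<1-\delta$, $0\leq n\leq N$, for which the box $\{z:a_n<z_n<b_n+\delta\text{ for }n\leq N\}$ misses $Z$. For each such choice and a.e.\ $s\in(0,\delta)$, forbid the pattern
\[
\chi_n(s+a_n)=1\ \text{ and }\ \chi_n(s+b_n)=0\quad\text{for all }n\leq N .
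\]
For a.e.\ $s$ the pattern means that $a_n+s<z_n<b_n+s$ for all $n\leq N$, so it does not occur when $z\in Z$. If $z\notin Z$, then by closedness one of our choices has $a_n<z_n<b_n$ for all $n\leq N$, and the pattern occurs for a.e.\ small $s$. So these constraints say that $z\in Z$.

\emph{The parameter.} Fix $\psi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$, and require
\[
\int_0^1\psi\,\chi_0\,ds=\int_0^{1/4}\psi\,ds+\frac t2 .
\]
For $z\in Z$ this says that $z_0-\frac14=\frac t2$, that is, $\tau(z)=t$.

The solutions with parameter $t$ are thus the families $\chi(z)$ determined by the points $z\in\tau^{-1}(t)$. The map $z\mapsto\chi(z)$ is continuous, and so is its inverse, because $z_n=\int\chi_n$. Apply Proposition~\ref{prop:system} and put $T_z=T[\chi(z)]$.
\end{proof}

\subsection{Discussion}

Theorem B lists everything that can happen along a segment. Indeed, for any segment of problems the set $\{(t,T):T\in\OM(t)\}$ is closed in $[0,1]\times L^1(\mu,Y)$, by \eqref{eq:pratelli} and the stability of optimal plans. It is therefore a Polish space with a continuous map to $[0,1]$.

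Taking $\tau$ constant, we see that the optimal maps of a problem in $\R^3$ may form a set of exactly three points, a Klein bottle, or a copy of the irrationals. Letting $\tau$ vary, we see that $\{t:\OM(t)\neq\emptyset\}=\tau(Z)$ can be any analytic subset of $[0,1]$, and some of these are not Borel \cite[Theorem 14.2]{Ke}. On the other hand, condition \emph{iii)} of Theorem A defines a Borel set of parameters. So without (TH) that condition does not imply existence, and no other Borel condition on the data can take its place.

\section{Non-Convergence of Discrete Schemes}\label{sec:schemes}

Both parts of Theorem C are diagonal arguments. In the first, the parameter $t$ encodes a Borel set, and the optimal map records whether $t$ belongs to that set. In the second, the optimal map records which sentences of arithmetic are true.

\subsection{Proof of Theorem C: Arbitrary Schemes}

\begin{proof}[Proof of i)]
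Take $Z$, $\tau$ and $Z_1$ from Lemma~\ref{lem:diagonal} and apply Theorem B. Since $\tau$ is onto, every problem of the segment has an optimal map. Let $\mathcal Z_1=\{T_z:z\in Z_1\}$. As $Z_1$ is closed and $z\mapsto T_z$ is an embedding,
\begin{equation}\label{eq:closed}
d_1(T_z,\mathcal Z_1)=0\iff z\in Z_1 .
\end{equation}

Given a scheme, let $T_\kk(t)$ be its output on $(\mu,\nu_t)$. By Fubini's theorem and the separability of $\mathcal Z_1$, the functions $t\mapsto d_1(T_\kk(t),\mathcal Z_1)$ are Borel. Hence
\[
B=\big\{t:\Lim_\kk d_1(T_\kk(t),\mathcal Z_1)=0\big\}
\]
is a Borel set. Lemma~\ref{lem:diagonal} gives $t$ such that $\tau^{-1}(t)=\{z\}$, with $z\in Z_1$ if and only if $t\notin B$. For this $t$ the only optimal map is $T_z$.

Suppose that the scheme converges at $t$. Then $\Lim_\kk d_1(T_\kk(t),T_z)=0$, and the triangle inequality gives
\[
\Lim_\kk d_1(T_\kk(t),\mathcal Z_1)=d_1(T_z,\mathcal Z_1).
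\]
By \eqref{eq:closed} we get $t\in B$ if and only if $z\in Z_1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem C: A Computable Problem}

\begin{proof}[Proof of ii)]
Consider the sentences $\varphi$ of first order arithmetic, written with $\neg$, $\vee$ and $\exists$. For each of them take an unknown $\chi_\varphi$ with the constraint $\chi_\varphi(s+\vartheta)=\chi_\varphi(s)$, which makes it constant. If $\varphi$ is atomic, require $\chi_\varphi$ to be its truth value, which is computable. Require also
\[
\chi_{\neg\varphi}=1-\chi_\varphi,\qquad\chi_{\varphi\vee\varphi'}=\max\{\chi_\varphi,\chi_{\varphi'}\}.
\]
If $\varphi$ is $\exists x\,\zeta(x)$, add two unknowns $\chi_\varphi',\chi_\varphi''$. For every $n\geq0$ require
\[
\chi_\varphi\geq\chi_{\zeta(n)},\qquad
\chi_\varphi'=\max\{1-\chi_\varphi,\,\chi_{\zeta(n)}\}\ \text{ on }(2^{-n-1},2^{-n}),
\]
and require that $\chi_\varphi''$ solves \eqref{eq:rotation} with $\one_E=\chi_\varphi'$. By Lemma~\ref{lem:rotation}, the last constraint can be met exactly when $\chi_\varphi=0$ or some $\chi_{\zeta(n)}=1$. So together these constraints say that $\chi_\varphi=\max_n\chi_{\zeta(n)}$, and they determine $\chi'_\varphi$ and $\chi''_\varphi$.

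By induction on the number of logical symbols, the system has exactly one solution, in which $\chi_\varphi$ is the truth value of $\varphi$. The system does not involve $t$, so Proposition~\ref{prop:system} turns it into one model pair with a unique optimal map $T_*$.

The constraints are listed by an algorithm, their intervals are rational, and their shifts are $0$ or $\sqrt2$. If we use computable bumps in the proof of Proposition~\ref{prop:system}, we can compute $f_n$, $\alpha_n$ and suitable rationals $\varepsilon_n$ from $n$. The series defining $K$ and $g$ converge at a known rate, so these functions are computable.

Let $D_\varphi$ be the dyadic interval on which \eqref{eq:packing} stores $\chi_\varphi$. For a map $T$ let $M_\varphi(T)$ be the mean over $v\in D_\varphi$ of the first coordinate of $T(x_0(v))$. This functional is Lipschitz for $d_1$. Moreover $M_\varphi(T_*)$ lies in $(0,1)$ if $\varphi$ is true and in $(2,3)$ if it is false. For a step map $T$, the number $M_\varphi(T)$ is computable from $\varphi$ and $T$, since $x_0$ is a polynomial map with rational coefficients. If an algorithm produced step maps with $\Lim_\kk d_1(T_\kk,T_*)=0$, we would have
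\[
\varphi\text{ is true}\iff\Lim_\kk M_\varphi(T_\kk)<\tfrac32 .
\]
The right-hand side is obtained from a decidable relation by finitely many quantifiers over the integers. This contradicts Tarski's theorem that the set of true sentences is not arithmetically definable \cite[Chapter 14]{Ro}.
\end{proof}

\subsection{Proof of Corollary C}

\begin{proof}
If $s>d-2$, thin sets are $\mathcal H^s$-null. So (TH) holds and Theorem A applies.

Let $0<s\leq d-2$, so that $d\geq3$. Take the segment of Theorem C, and let $\varrho$ be Lebesgue measure on $[0,1]^{d-3}$. By Lemma~\ref{lem:cubic}, the measures $\mu\otimes\varrho$ and $\nu_t\otimes\varrho$ are sums of images of absolutely continuous measures under immersions of dimension at least $d-2$. Hence they vanish on $\mathcal H^s$-null sets.

The nearest point argument of Proposition~\ref{prop:gadget} shows that the optimal maps between them are the maps $(x,w)\mapsto(T_w(x),w)$ with $T_w\in\OM(t)$ for $\varrho$-a.e.\ $w$. So an optimal map always exists, and it is unique whenever $\OM(t)$ is a singleton. Suppose that a scheme converged on all these problems. Keeping the first three coordinates of its output and averaging over $w$ gives a scheme in $\R^3$. This operation does not increase $d_1$, so the new scheme converges at every $t$ with a unique optimal map. This contradicts Theorem C.
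\end{proof}

\begin{remark}
For general costs, as allowed in \cite{Fr}, the obstruction is present even for absolutely continuous marginals on an interval. Let $H:[0,1]\to[0,1]^2$ be the Hilbert curve, which is continuous, measure preserving, and injective outside a null set \cite{Sa}. Parametrize the sources by $[0,3]$, using $x_0$, $x_+\circ H$ and $x_-\circ H$ on the three unit intervals, and parametrize the targets by $\gamma$. A model pair becomes a pair of densities on $[0,3]$ with values in $[\frac14,\frac5{12}]$. The nearest point relation becomes a subset of $[0,3]^2$ that differs from its closure only over finitely many source points. Let $c\geq0$ be a $C^\infty$ function whose zero set is this closure. Its optimal maps are the transport maps of zero cost, and they correspond to those of Proposition~\ref{prop:gadget}. Hence Theorem B and part \emph{i)} of Theorem C also hold for this fixed smooth cost on $[0,3]^2$.
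\end{remark}

\appendix

\section{Tools from Descriptive Set Theory}

We use the following form of the Jankov--von Neumann theorem \cite[Propositions 7.47 and 7.50]{BS}, and some standard facts on Polish spaces \cite[Theorems 4.17, 13.1, 15.1 and 15.6]{Ke}.

\begin{theorem}\label{thm:selection}
Let $\Omega,P$ be standard Borel spaces, let $D\subset\Omega\times P$ be a Borel set with nonempty sections $D_\omega$, and let $f:D\to\R$ be bounded and Borel. Then $f_*(\omega)=\inf_{D_\omega}f(\omega,\cdot)$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable map $\omega\mapsto\gamma_\omega\in D_\omega$ with $f(\omega,\gamma_\omega)\leq f_*(\omega)+\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:polish}
Every Polish space is homeomorphic to a closed subset of $\R^\N$. Every Borel subset of a Polish space is clopen in some finer Polish topology. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Any two uncountable Polish spaces are Borel isomorphic.
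\end{theorem}

The lemma below is a version of the classical diagonal argument with Borel codes. We include a proof because we need the diagonal point to have a single preimage.

\begin{lemma}\label{lem:diagonal}
There are a Polish space $Z$, a continuous surjection $\tau:Z\to[0,1]$ and a nonempty clopen set $Z_1\subset Z$ with the following property. For every Borel set $B\subset[0,1]$ there is $t$ such that $\tau^{-1}(t)$ is a single point $z$, and $z\in Z_1$ if and only if $t\notin B$.
\end{lemma}

\begin{proof}
Let $O_1,O_2,\dots$ be a base of open sets of $[0,1]$, and let $W$ be the set of finite words over $\N$. A \emph{code} is a function $\ell:W\to\{0,1,2,\dots\}$. A \emph{branch} of $\ell$ is an infinite word $\beta$ all of whose sufficiently long prefixes $w$ have $\ell(w)=0$. An \emph{evaluation} of $\ell$ at $s\in[0,1]$ is a function $f:W\to\{0,1\}$ such that
\[
f(w)=\one_{O_{\ell(w)}}(s)\ \text{ if }\ell(w)\geq1,\qquad
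f(w)=1-\max_nf(wn)\ \text{ if }\ell(w)=0 .
\]
If $\ell$ has no branch, this recursion is well founded, so there is exactly one evaluation at each $s$. In that case let $B_\ell$ be the set of $s$ whose evaluation takes the value $1$ at the empty word $\varnothing$.

Constant codes give the sets $O_n$. If the codes $\ell_n$ have no branch, neither does the code defined by $\ell(\varnothing)=0$ and $\ell(nw)=\ell_n(w)$, and $B_\ell$ is the complement of $\bigcup_nB_{\ell_n}$. The sets $B_\ell$ are thus closed under complements and countable unions, so every Borel set is among them.

Fix a Borel bijection $t\mapsto\ell_t$ from $[0,1]$ onto the Polish space of codes. Let $Z$ consist of all pairs $(t,f)$ with $f$ an evaluation of $\ell_t$ at $t$, together with all pairs $(t,\beta)$ with $\beta$ a branch of $\ell_t$. Let $Z_1$ consist of the pairs $(t,f)\in Z$ with $f(\varnothing)=0$. Both are Borel subsets of the Polish space $[0,1]\times(\{0,1\}^W\sqcup\N^\N)$. Applying Theorem~\ref{thm:polish} twice gives a finer Polish topology on $Z$ in which $Z_1$ is clopen. The projection $\tau$ onto the first coordinate is continuous. It is onto, since every code has a branch or an evaluation.

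Given a Borel set $B$, choose a code $\ell$ without branches such that $B=B_\ell$, and let $t$ satisfy $\ell_t=\ell$. Then $\tau^{-1}(t)$ is a single pair $(t,f)$, and $f(\varnothing)=0$ exactly when $t\notin B$. The case $B=\emptyset$ shows that $Z_1$ is nonempty.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKM} N. Ahmad, H. K. Kim and R. J. McCann, \emph{Optimal transportation, topology and uniqueness}, Bull. Math. Sci. 1 (2011), 13--32.

\bibitem{Am} L. Ambrosio, \emph{Lecture notes on optimal transport problems}, Lecture Notes in Math. 1812, Springer, 2003, 1--52.

\bibitem{AP} L. Ambrosio and A. Pratelli, \emph{Existence and stability results in the $L^1$ theory of optimal transportation}, Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{BS} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BM} V. I. Bogachev and I. I. Malofeev, \emph{Kantorovich problems and conditional measures depending on a parameter}, arXiv:1904.03642.

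\bibitem{Br} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.

\bibitem{DV} A. K. Dewdney and J. K. Vranch, \emph{A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem}, Utilitas Math. 12 (1977), 193--199.

\bibitem{EKS} T. Ebenlendr, M. Kr\v c\'al and J. Sgall, \emph{Graph balancing: a special case of scheduling unrelated parallel machines}, Algorithmica 68 (2014), 62--80.

\bibitem{EK} J. Erickson and S. Kim, \emph{Arbitrarily large neighborly families of congruent symmetric convex 3-polytopes}, in: Discrete Geometry, Marcel Dekker, 2003.

\bibitem{FGM} J. Fontbona, H. Gu\'erin and S. M\'el\'eard, \emph{Measurability of optimal transportation and strong coupling of martingale measures}, Electron. Commun. Probab. 15 (2010), 124--133.

\bibitem{Fo} W. Ford, \emph{Quantitative stability, coercivity and uniqueness of optimal transport plans}, arXiv:2609.35574.

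\bibitem{FRW} M. Foreman, D. J. Rudolph and B. Weiss, \emph{The conjugacy problem in ergodic theory}, Ann. of Math. 173 (2011), 1529--1586.

\bibitem{Fr} M. Frungillo, \emph{Discrete approximation of optimal transport on compact spaces}, arXiv:2401.14538.

\bibitem{GM96} W. Gangbo and R. J. McCann, \emph{The geometry of optimal transportation}, Acta Math. 177 (1996), 113--161.

\bibitem{GM00} W. Gangbo and R. J. McCann, \emph{Shape recognition via Wasserstein distance}, Quart. Appl. Math. 58 (2000), 705--737.

\bibitem{Gi} N. Gigli, \emph{On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$}, Methods Appl. Anal. 18 (2011), 127--158.

\bibitem{Ha} A. C. Hansen, \emph{On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators}, J. Amer. Math. Soc. 24 (2011), 81--124.

\bibitem{HM} E. Humbert and L. Molinet, \emph{Optimal transportation between hypersurfaces bounding some strictly convex domains}, arXiv:1507.02489.

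\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KW} J. Kitagawa and M. Warren, \emph{Regularity for the optimal transportation problem with Euclidean distance squared cost on the embedded sphere}, SIAM J. Math. Anal. 44 (2012), 2871--2887.

\bibitem{La} M. Laczkovich, \emph{Closed sets without measurable matching}, Proc. Amer. Math. Soc. 103 (1988), 894--896.

\bibitem{LN} W. Li and R. H. Nochetto, \emph{Quantitative stability and error estimates for optimal transport plans}, IMA J. Numer. Anal. 41 (2021), 1941--1965.

\bibitem{MR} R. J. McCann and L. Rifford, \emph{The intrinsic dynamics of optimal transport}, J. \'Ec. polytech. Math. 3 (2016), 67--98.

\bibitem{Pr} A. Pratelli, \emph{On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation}, Ann. Inst. H. Poincar\'e Probab. Statist. 43 (2007), 1--13.

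\bibitem{Ro} H. Rogers, Jr., \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{Sa} H. Sagan, \emph{Space-Filling Curves}, Springer, 1994.

\bibitem{To} D. Toneian, \emph{Measurable universality and selection in optimal transport}, arXiv:2611.37551.

\bibitem{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Za} L. Zaj\'i\v cek, \emph{On the differentiation of convex functions in finite and infinite dimensional spaces}, Czechoslovak Math. J. 29 (1979), 340--348.

\end{thebibliography}

\end{document}
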